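# Exact Complexity of Smooth Convex Optimization with Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the best accuracy that a deterministic method can guarantee after $N$ calls to the inexact $(\delta,L)$-oracle of Devolder, Glineur and Nesterov, for unconstrained convex problems in high-dimensional Euclidean space. For every $N$ and every error level, this accuracy equals the value of an explicit second-order cone program with $O(N)$ variables. A solution of the program defines an optimal method, and its multipliers define a resisting oracle.

We then derive closed-form expressions. Compared with the guarantees of the fast and intermediate gradient methods, the optimal accuracy is asymptotically better by a factor $2$ for small errors and $\sqrt2$ for intermediate errors. We also compute the exact error floor, and show that the factor $\sqrt2$ cannot be gained on general feasible sets.

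**Keywords** Smooth convex optimization, inexact oracle, fast gradient methods, minimax risk, lower complexity bounds.

**Mathematics Subject Classification** 90C25, 90C60, 68Q25

## 1 Introduction

First-order information is often available only approximately, for instance when it comes from an auxiliary optimization problem. Devolder, Glineur and Nesterov [1] described this situation by the notion of $(\delta,L)$-oracle. Their main result concerns the Fast Gradient Method (FGM). In the Euclidean setting, if a solution lies within distance $R$ of the starting point, the residual of FGM after $N$ oracle calls is at most

$$\frac{2LR^2}{N(N+1)}+\frac{N+2}{3}\,\delta .\tag{1}$$

They also showed that an estimate of order $LR^2N^{-p}+N^q\delta$ is possible only if $q\ge p-1$.

The same authors later introduced the Intermediate Gradient Method (IGM) [2], which realizes the whole range of these trade-offs; see [8] for a universal version. These works identify the right exponents, but they leave a gap between upper and lower bounds. For $\delta=0$ there is no such gap: the Optimized Gradient Method (OGM) [6, 9] attains exactly the lower bound of Drori [3]. Recently, Zoll and Grimmer [14] designed optimized methods for functions whose exact subgradients satisfy inexact quadratic bounds, and proved exact optimality for functions with bounded variation of subgradients. To our knowledge, the corresponding question for the $(\delta,L)$-oracle has remained open. We settle it for unconstrained problems and all values of the parameters.

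In Section 2, we define a number $W_N$ by a small convex program and state that it is the minimax risk. In Section 3, we give a method that guarantees accuracy $W_N$ and updates only three vectors.

Section 4 contains the matching lower bound, which is the main part of the paper. It holds for all deterministic methods, including those that use function values, adapt their steps, or leave the span of the observed gradients.

In Section 5, we evaluate $W_N$. We obtain exact formulas for $\delta\ge LR^2/N$, and a formula with relative error $O(N^{-1/2})$ for all smaller $\delta$. In particular, as $N\to\infty$,

$$W_N\sim\frac{LR^2}{N^2}+\frac{N\delta}{3}\quad\text{if }\ \delta\le\frac{3LR^2}{2N^3},\qquad\quad W_N\sim R\sqrt{\frac{L\delta}{N}}\quad\text{if }\ \frac{LR^2}{N^3}\ll\delta\ll\frac{LR^2}{N}.$$

In Section 6, we compare these results with earlier ones. The analyses in [1, 2] also allow constraints, and we prove that our second estimate cannot extend to that generality.

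## 2 Minimax risk for an inexact oracle

### 2.1 Definitions and main result

Let $E=\mathbb R^d$ carry the standard Euclidean norm. We consider the problem $f^*=\min_{x\in E}f(x)$, where $f:E\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. Throughout, $\delta,L,R>0$ and $N\ge1$.

**Definition 1** ([1]) A *$(\delta,L)$-oracle* for $f$ assigns to each $y\in E$ a pair $(f_{\delta,L}(y),g_{\delta,L}(y))$ such that

$$0\le f(x)-f_{\delta,L}(y)-\langle g_{\delta,L}(y),x-y\rangle\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in E.\tag{2}$$

A *method* queries the oracle at points $x_0,\dots,x_{N-1}$ and returns a point $x_N$. Each of these points is an arbitrary deterministic function of $N,\delta,L,R$ and the previous answers. The *minimax risk* is

$$\mathcal R_{N,d}=\inf_{\text{methods}}\ \sup_{f,\ \text{oracle}}\ \big[f(x_N)-f^*\big].$$

Consider reals $\rho$ and $a_k,B_k,\mu_k$ for $0\le k\le N$, and write $A_k=\sum_{i=0}^ka_i$, $A_{-1}=0$. We call these coefficients *admissible* if

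$$0\le\mu_k\le a_k,\qquad\sum_{k=0}^N\mu_k\le\rho,\qquad0\le B_k\le A_{k-1},\qquad B_N=A_{N-1},\tag{3}$$

$$a_k^2+\frac{\mu_k^2}{\rho}\le\mu_k+a_k+2B_k\quad(k<N),\qquad\quad a_N^2+\frac{\mu_N^2}{\rho}\le\mu_N+B_N.\tag{4}$$

Here and in the method below, $0/0$ is read as $0$. Define

$$W_N=\min\left\{\frac{\frac12LR^2+\delta\big(\rho+\sum_{k=0}^NB_k\big)}{A_N}\ :\ (3),\ (4),\ A_N>0\right\}.\tag{5}$$

The admissible set is closed and convex, and its points satisfy

$$a_k^2\le2A_k\quad(k<N),\qquad a_N^2\le A_N.\tag{6}$$

Hence all coefficients except $\rho$ are bounded. The objective tends to infinity as $\rho\to\infty$ or $A_N\to0$, so the minimum is attained and positive. Dividing all variables by $A_N$, and adding the variable $1/A_N$, turns (5) into a second-order cone program.

**Theorem 1** *We have $\mathcal R_{N,d}\le W_N$ in every dimension, and $\mathcal R_{N,d}=W_N$ whenever $d\ge2N+2$.*

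### 2.2 Properties

Replacing $f(x)$ by $f(\sqrt{\delta/L}\,x)/\delta$ gives a problem with a $(1,1)$-oracle and squared radius

$$S=LR^2/\delta .$$

This divides both $\mathcal R_{N,d}$ and $W_N$ by $\delta$. **In the rest of this section, in Section 4 and in all proofs, we assume $\delta=L=1$, so that $R^2=S$.**

Call $(y,M)\in E\times\mathbb R$ a *majorant* if $f(x)\le M+\frac12\|x-y\|^2$ for all $x\in E$.

**Lemma 1**

*(a) An answer $(\varphi,g)$ of the oracle at $x$ gives the majorant $(x-g,\ \varphi-\frac12\|g\|^2+1)$.*

*(b) A convex combination of majorants is a majorant.*

*(c) If $\ell\le f$ is affine with gradient $g$, and $(y,M)$ is a majorant, then $\ell(y)+\frac12\|g\|^2\le M$.*

*Proof* For (a), complete the square in (2). For (b), note that the condition $f(y+u)\le M+\frac12\|u\|^2$ is convex in $(y,M)$ for each $u$. For (c), compare $\ell$ with the quadratic bound at the point $y+g$. □

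Parts (a) and (c) are the argument behind the inexact cocoercivity inequality in [1, Section 2.2].

## 3 Optimal gradient method with inexact oracle

### 3.1 The method

Fix admissible coefficients with $A_N>0$.

> **Initialization:** Set $y_0=z_0=v_0=0$.
>
> **Iteration** $(0\le k\le N)$**:**
>
> 1. Set $x_k=\dfrac{B_ky_k+a_kz_k-\mu_kv_k}{a_k+B_k}$. If $k=N$, return $x_N$.
> 2. Compute $g_k=g_{\delta,L}(x_k)/L$.
> 3. Set $z_{k+1}=z_k-a_kg_k$ and $v_{k+1}=v_k+\dfrac{\mu_k}{\rho}g_k$.
> 4. Set $y_{k+1}=(1-\lambda_k)y_k+\lambda_k(x_k-g_k)$, where $\lambda_k=\dfrac{a_k+B_k}{A_k}$.

The averaging in Step 4 comes from IGM [2]. The longer steps and the special last iteration come from OGM [9], and our proof is a potential argument of the kind used for OGM in [12]. The additional sequence $\{v_k\}$ accounts for the fact that an inexact oracle may return a nonzero gradient at $x^*$.

### 3.2 Convergence analysis

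**Theorem 2** *The method satisfies*

$$f(x_N)-f^*\le\frac1{A_N}\Big[\frac12LR^2+\delta\Big(\rho+\sum_{k=0}^NB_k\Big)\Big].\tag{7}$$

*Proof* The method commutes with the scaling of Section 2.2, and we may assume $f^*=0$. Denote $p=g_{\delta,L}(x^*)$ and $\eta=1-\frac12\|p\|^2$. Since $f_{\delta,L}(x^*)\le0$, the pair $(x^*-p,\eta)$ is a majorant. In particular, $\eta\ge f(x^*-p)\ge0$.

For $k<N$, let $f_k=f_{\delta,L}(x_k)$. For the analysis only, let $f_N=f(x_N)$ and $g_N\in\partial f(x_N)$. Then $\ell_k(x)=f_k+\langle g_k,x-x_k\rangle$ lies below $f$ for all $k\le N$. Put

$$M_0=0,\qquad M_{k+1}=(1-\lambda_k)M_k+\lambda_k\big(f_k-\tfrac12\|g_k\|^2+1\big).$$

We have $\lambda_k\in[0,1]$, and $\lambda_k=1$ at the first index with $A_k>0$. By Lemma 1, $(y_k,M_k)$ is therefore a majorant whenever $A_{k-1}>0$. Otherwise $B_k=0$. Hence we can add the inequalities

$$\ell_k(y_k)+\tfrac12\|g_k\|^2\le M_k,\qquad\ell_k(x^*)\le0,\qquad\ell_k(x^*-p)+\tfrac12\|g_k\|^2\le\eta$$

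with weights $B_k$, $a_k-\mu_k$ and $\mu_k$. In view of Step 1, the result is

$$(a_k+B_k)f_k+\tfrac{B_k+\mu_k}2\|g_k\|^2+\langle g_k,\ a_k(x^*-z_k)+\mu_k(v_k-p)\rangle\le B_kM_k+\mu_k\eta.\tag{8}$$

Denote $D_k=\frac12\|z_k-x^*\|^2+\frac\rho2\|v_k-p\|^2$, extending Step 3 to $k=N$. The inner product in (8) equals

$$D_{k+1}-D_k-\tfrac12\big(a_k^2+\mu_k^2/\rho\big)\|g_k\|^2 .$$

Using (4), we obtain

$$A_kM_{k+1}+D_{k+1}\le A_{k-1}M_k+D_k+a_k+B_k+\mu_k\eta\qquad(k<N),$$

$$A_Nf(x_N)+D_{N+1}\le A_{N-1}M_N+D_N+\mu_N\eta .$$

We sum these inequalities. Since $\sum_{k<N}(a_k+B_k)=\sum_{k\le N}B_k$ and

$$D_0+\eta\sum_k\mu_k\le\tfrac12S+\rho\big(\tfrac12\|p\|^2+\eta\big)=\tfrac12S+\rho,$$

we get (7). □

## 4 Lower complexity bound

We use a resisting oracle [11] that reveals one new orthogonal direction per call, as in Drori's bound for exact oracles [3]. Relating optimal methods to hard instances by duality is also a known idea [5, 7], and the function is assembled at the end in the spirit of smooth convex interpolation [13].

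The new ingredient is the rule for answering a query. Each answer must stay compatible with all past and future ones, wherever the method places its queries. For this purpose, the length of the new gradient component will depend on the query.

### 4.1 A resisting oracle

Consider nonnegative numbers $\eta$ and $\gamma_j,\xi_j,p_j$ $(0\le j\le N)$, together with levels $m_1\ge\dots\ge m_N\ge0$. Put

$$b_j=m_{j+1}-1+\gamma_j^2-\gamma_j\xi_j\quad(j<N),\qquad b_N=m_N-\gamma_N\xi_N.\tag{9}$$

Let $r_0=0$, $r_1=\min\{\xi_1,\sqrt2\}$, and $r_j=\min\{\xi_j,1\}$ for $j\ge2$.

**Definition 2** These numbers form a *chain* of *value* $m_N-\frac12\gamma_N^2$ if

- **(C1)** $\gamma_j^2\le1+m_j-m_{j+1}$ for $1\le j<N$;
- **(C2)** $b_j\le\frac12\gamma_j^2$ and $b_j\le\eta+\gamma_jp_j$ for $0\le j\le N$;
- **(C3)** $\sum_j\xi_j^2\le S$ and $\eta+\frac12\sum_jp_j^2\le1$;
- **(C4)** $b_k\le1+r_j\xi_j-\frac12r_j^2$ for $0\le k<j<N$.

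Note that the right-hand side of (C4) is at least $1$.

**Theorem 3** *If $d\ge2N+2$, then $\mathcal R_{N,d}$ is at least the value of any chain.*

*Proof* Fix a method. A repeated query gives no information, so we may assume that the queries are distinct.

*a. The answers.* We construct orthonormal vectors $e_j$ and affine functions $h_j$ whose gradients $g_j$ belong to $\operatorname{span}\{e_0,\dots,e_j\}$. When the method produces $x_j$, choose a unit vector $e_j$ orthogonal to $x_0,\dots,x_j$ and $e_0,\dots,e_{j-1}$. The dimension allows this for all $j\le N$.

For $j<N$, define

$$\psi_j=\max\{m_{j+1},h_0,\dots,h_{j-1}\},\qquad u_j=\arg\min_u\big\{\psi_j(u)+\tfrac12\|u-x_j\|^2\big\},\qquad M_j=\psi_j(u_j).$$

The vector $x_j-u_j$ is a convex combination of gradients of the pieces of $\psi_j$ that are active at $u_j$. Thus there are weights $s_k\ge0$, depending on $j$, such that $s=\sum_{k<j}s_k\le1$ and

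$$x_j-u_j=\sum_{k<j}s_kg_k,\qquad(1-s)m_{j+1}+\sum_{k<j}s_kh_k(u_j)=M_j.$$

In particular, $u_j\perp e_j$. Set $\tau_j=\sqrt{(1-s)\gamma_j^2+sr_j^2}$ and

$$h_j(x)=(1-s)\big(m_{j+1}-1+\gamma_j^2\big)+\sum_{k<j}s_k\big(h_k(x)-1+r_j^2\big)+\tau_j\langle e_j,x\rangle.\tag{10}$$

Let $\ell_j=h_j-\frac12\|g_j\|^2$. The answer to the query $x_j$ is $(\ell_j(x_j),g_j)$.

Denote $y_j=x_j-g_j=u_j-\tau_je_j$. By (10), $h_j(y_j)=M_j-1$, and therefore

$$\ell_j(x)+\tfrac12\|x-x_j\|^2+1=M_j+\tfrac12\|x-y_j\|^2\qquad\forall x\in E.\tag{11}$$

After the method returns $x_N$, put $h_N(x)=m_N+\gamma_N\langle e_N,x\rangle$ and $\ell_N=h_N-\frac12\gamma_N^2$. Finally, let

$$x^*=-\sum_{j=0}^N\xi_je_j,\qquad w=x^*-\sum_{j=0}^Np_je_j.$$

*b. Compatibility.* We claim that, for all $j\le N$ and $i<N$,

$$h_j(y_i)\le M_i,\qquad h_j(w)\le\eta,\qquad\ell_j(x^*)\le0.\tag{12}$$

For $j=N$, these follow from $y_i\perp e_N$, from $m_N\le m_{i+1}\le M_i$, and from (C2). Let now $j<N$.

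For the first inequality, fix $i$. If $j<i$, then $h_j(y_i)=h_j(u_i)\le M_i$. The case $j=i$ was computed above. For $j>i$ we use induction on $j$. We have $e_j\perp y_i$, and (C1) gives

$$m_{j+1}-1+\gamma_j^2\le m_j\le m_{i+1}\le M_i .$$

Moreover, $h_k(y_i)-1+r_j^2\le M_i$ for all $k<j$. For $j\ge2$ this holds because $r_j^2\le1$. For $j=1$ it holds because $r_1^2\le2$ and $h_0(y_0)=M_0-1$. Hence (10) yields $h_j(y_i)\le M_i$.

For the other two inequalities, note that $\tau_j\ge(1-s)\gamma_j+sr_j$. By (C2), induction and $r_j\le\xi_j$,

$$h_j(w)\le(1-s)(b_j-\gamma_jp_j)+\sum_{k<j}s_k\big(h_k(w)-1+r_j^2-r_j\xi_j\big)\le\eta .$$

Next, we show by induction that $h_j(x^*)\le\max\{b_j,1\}$. If this holds for all $k<j$, then (C4) gives $h_k(x^*)\le1+r_j\xi_j-\frac12r_j^2$. Thus

$$h_j(x^*)\le(1-s)b_j+\sum_{k<j}s_k\big(h_k(x^*)-1+r_j^2-r_j\xi_j\big)\le(1-s)b_j+\tfrac s2r_j^2 .$$

The last expression is at most $\max\{b_j,1\}$, which completes the induction. By (C2), it is also at most $\frac12\tau_j^2\le\frac12\|g_j\|^2$. This proves (12).

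*c. The function.* Let $\phi=\max\{0,h_0,\dots,h_N\}$, and define

$$H(x)=\min_y\big\{\phi(y)+\tfrac12\|x-y\|^2\big\},\qquad f=\max\{0,\ \ell_0,\dots,\ell_N,\ H-1\}.$$

The Moreau envelope $H$ is convex and has a $1$-Lipschitz gradient. Since $\ell_j$ is the Moreau envelope of $h_j$, we have $H\ge\ell_j$. Also $H\ge0$. Hence $f$ is convex and $H-1\le f\le H$. It follows that $(H(y)-1,\nabla H(y))$ satisfies (2) at every $y$. We use this answer at all points that were not queried.

For a queried point $x_i$, (12) gives $\phi(y_i)\le M_i$, so that

$$\ell_i(x)\le f(x)\le H(x)\le M_i+\tfrac12\|x-y_i\|^2\qquad\forall x\in E .$$

By (11), the answer given at $x_i$ satisfies (2) as well.

By (12) and (C3), we have $H(x^*)\le\phi(w)+\frac12\sum_jp_j^2\le1$. Therefore $f(x^*)=0=f^*$, and $\|x^*\|^2\le S$. Since $e_N\perp x_N$, we conclude that $f(x_N)-f^*\ge\ell_N(x_N)=m_N-\frac12\gamma_N^2$. □

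### 4.2 A chain from the Lagrange multipliers

Fix optimal coefficients in (5). They minimize the linear function $\frac12S+\rho+\sum_kB_k-W_NA_N$ over the admissible set, and the minimum is zero. We substitute $B_0=0$ and $B_N=A_{N-1}$, and regard this as a convex program on the domain

$$a\in\mathbb R^{N+1},\qquad B_1,\dots,B_{N-1}\ge0,\qquad(\mu,\rho)\in\big(\mathbb R_+^{N+1}\times(0,\infty)\big)\cup\{0\}.$$

The remaining constraints hold strictly at $a_j=2\epsilon$, $B_j=\mu_j=\epsilon$, $\rho=1$, for small $\epsilon>0$. By Slater's theorem, nonnegative Lagrange multipliers exist. Denote them by $\frac12G_j$ for (4), by $q_j$ for $B_j\le A_{j-1}$ $(1\le j<N)$, by $c_j$ for $\mu_j\le a_j$, and by $\eta$ for $\sum_j\mu_j\le\rho$. Define

$$\begin{gathered}\gamma_j=\sqrt{G_j},\qquad\xi_j=a_j\gamma_j,\qquad m_N=W_N+\tfrac12G_N,\qquad m_j=m_{j+1}+q_j,\\ b_j=\tfrac12G_j-c_j,\qquad\pi_j=\frac{(b_j-\eta)_+}{G_j}\in\big[0,\tfrac12\big],\qquad p_j=\pi_j\gamma_j .\end{gathered}\tag{13}$$

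If $G_j=0$, then $b_j\le0\le\eta$, and we take $\pi_j=0$.

**Lemma 2** *The numbers (13) satisfy (9) and (C1)–(C3). Moreover, for $j<N$,*

$$m_{j+1}=1+(a_j-1)G_j+b_j,\tag{14}$$

$$b_j=\tfrac12G_j\quad\text{or}\quad\mu_j=a_j,\tag{15}$$

$$G_j>0\ \Longrightarrow\ \mu_j=\rho\pi_j\ \text{ and }\ a_j^2=a_j+(1-\pi_j)\mu_j+2B_j.\tag{16}$$

*Proof* Put $F_j=m_{j+1}-1+G_j-b_j$ for $j<N$, and $F_N=m_N-b_N$. The Lagrangian is

$$\frac S2+\sum_{j=0}^N\Big(\frac{G_j}2a_j^2-F_ja_j\Big)+\sum_{j=1}^{N-1}(1+q_j-G_j)B_j+\Big[(1-\eta)\rho+\sum_{j=0}^N\Big(\frac{G_j\mu_j^2}{2\rho}-(b_j-\eta)\mu_j\Big)\Big].$$

Our coefficients minimize it over the domain, with value zero.

Minimization in $a_j$ gives $F_j=a_jG_j$, which is (9) and (14). Minimization in $B_j$ gives $q_j\ge G_j-1$, with equality if $B_j>0$. This proves (C1). Condition (C2) follows from (13).

For fixed $\rho>0$, the bracket is minimized at $\mu_j=\rho\pi_j$, and this coordinate of the minimizer is unique if $G_j>0$. The minimum is $\rho(1-\eta-\frac12\sum_jp_j^2)$. Boundedness from below gives the second part of (C3), and shows that the bracket vanishes at the optimum. If the optimal $\rho$ is zero, then $\mu_j=\rho\pi_j$ holds trivially. The optimal value is thus $\frac12S-\frac12\sum_j\xi_j^2=0$, which completes (C3).

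The remaining assertions in (15) and (16) are complementary slackness. □

### 4.3 Verification of the last condition

Condition (C4) is not among the optimality conditions of (5). We deduce it from the growth of the optimal coefficients.

**Lemma 3** *The numbers (13) satisfy (C4).*

*Proof* Fix $k\le N-2$ and let $\beta=b_k$. We may assume $\beta>1$, so that $G_k\ge2\beta>2$.

If $a_k=0$, then (14) gives $m_{k+1}\le1-\frac12G_k<0$, which is impossible. Hence $a_k\ge1$ by (16), and $m_1\ge m_{k+1}\ge1+\beta>2$. Now (14) gives $a_0G_0>0$, and (16) gives $a_0\ge1$.

*a. Flat and steep indices.* Let $1\le j<N$. If $q_j>0$, then $B_j=A_{j-1}>0$, and so $q_j=G_j-1$. Thus $q_j=(G_j-1)_+$ in all cases. Call $j$ *flat* if $G_j\le1$, and *steep* otherwise. A flat index has $m_{j+1}=m_j$. A steep index satisfies

$$B_j=A_{j-1},\qquad m_j=m_{j+1}+G_j-1=a_jG_j+b_j,\qquad b_j>0.\tag{17}$$

The last inequality holds because, by (15) and (16), either $b_j=\frac12G_j$ or $\rho\pi_j=a_j>0$.

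The number $r_j$ maximizes $r\xi_j-\frac12r^2$ over $[0,1]$ if $j\ge2$, and over $[0,\sqrt2]$ if $j=1$. Therefore each of the following conditions implies (C4) for the pair $(k,j)$:

- **(i)** $j$ is flat and $m_j\ge\beta$. Take $r=\gamma_j$, and note that $m_j\le1+\gamma_j\xi_j-\frac12G_j$ by (14).
- **(ii)** $\xi_j\ge\beta-\frac12$. Take $r=1$.
- **(iii)** $j=1$ and $2\xi_1^2\ge\beta^2$. Take $r=\sqrt2$.

We need two more observations. First, (6) gives $a_0\le2$ and $a_1\le1+\sqrt5<\frac72$. If index $1$ is flat, then $m_1=m_2\le1+(a_1-\frac12)G_1\le4$. Hence *index $1$ is steep whenever $m_1>4$*.

Second, suppose $b_i>0$. Multiplying $b_i\le\eta+\gamma_ip_i$ by $2b_i/G_i\le1$, we get

$$2b_i^2/G_i\le\eta+2p_ib_i/\gamma_i\le\eta+p_i^2+b_i^2/G_i .$$

So $b_i^2/G_i\le\eta+p_i^2$, and (C3) implies

$$\beta^2\le2G_k,\qquad\frac{\beta^2}{G_k}+\frac{b_j^2}{G_j}\le2\quad\text{for every steep }j>k.\tag{18}$$

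*b. Growth estimates.* Choose $\nu\ge1$ with $\nu(\nu+1)\le2A_k$. For $k<j<N$, let $n_j$ be the number of steep indices strictly between $k$ and $j$. By induction,

$$2A_{j-1}\ge(\nu+n_j)(\nu+n_j+1),\qquad\text{and}\qquad a_j\ge\nu+n_j+1\ \text{ if $j$ is steep}.$$

Indeed, for steep $j$, (16) and (17) give $a_j(a_j-1)\ge2A_{j-1}$. So the first inequality implies the second, and together they give the first for $j+1$.

Choose $\sigma\in\{0,\frac12\}$ such that $b_j\ge\sigma G_j$ for all steep $j>k$. The choice $\sigma=0$ is always possible. Put $t=\nu+\sigma$ and $t_j=t+n_j$. We shall always have $t\le2$. For steep $j>k$, (17) gives $m_j\ge(t_j+1)G_j$, and hence

$$(t_j+1)m_{j+1}\ge t_jm_j+t_j+1 .$$

Thus $t_jm_j-\frac12t_j(t_j+1)$ is nondecreasing in $j$. Its initial value is $C=\frac12t(2m_{k+1}-t-1)>0$. Consequently,

$$m_j\ge\frac12+\frac{t_j}2+\frac C{t_j}\ge\frac12+\sqrt{t(2m_{k+1}-t-1)}\qquad(k<j<N).\tag{19}$$

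For steep $j>k$, we also have $m_j\le(a_j+\frac12)G_j$, so that

$$\xi_j^2\ge\frac{a_j^2}{a_j+\frac12}\,m_j\ge\big(a_j-\tfrac12\big)m_j\ge t_jm_j\ge t\,m_{k+1}+n_j(t+1).\tag{20}$$

By (19) and (20), all flat $j>k$ satisfy (i) and all steep $j>k$ satisfy (ii), provided that

$$m_{k+1}\ge t+1\qquad\text{and}\qquad t\,m_{k+1}\ge\big(\beta-\tfrac12\big)^2.\tag{21}$$

In view of (15), the following three cases cover all possibilities.

*c. The case $k\ge1$.* Index $k$ is steep and $A_{k-1}\ge1$. Hence $a_k\ge2$ and $A_k\ge3$, and we can take $t=\nu=2$. By (14), $m_{k+1}\ge1+G_k>3$. By (18), $2m_{k+1}\ge\beta^2$. So (21) holds.

*d. The case $k=0$, $\mu_0=a_0$.* Since $\beta>1\ge\eta$, we have $\beta=\eta+\pi_0G_0$. From (16) and (14),

$$a_0=2-\pi_0\ge\tfrac32,\qquad m_1=1+\eta+G_0>3 .$$

Take $t=\nu=\frac54$. To obtain (21), it suffices to show that $(\beta-\frac12)^2\le\frac54(1+G_0)$. This is clear if $G_0\le3$, since then $\beta\le\frac32$. Otherwise $m_1>4$, so index $1$ is steep. We apply (15) to this index.

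Suppose first that $b_1=\frac12G_1$. Then $G_1=m_1/(a_1+\frac12)\ge\frac14(1+G_0)$, and (18) gives

$$\beta^2\le G_0\big(2-\tfrac14G_1\big)\le\tfrac1{16}\big(31G_0-G_0^2\big)\le\tfrac54G_0+2 .$$

This suffices, because $(\beta-\frac12)^2\le\beta^2-\frac34$.

Suppose now that $\mu_1=a_1$. Then $\pi_i=a_i/\rho$ and $b_i=\eta+a_iG_i/\rho$ for $i=0,1$. With $\kappa=1+1/\rho$, equations (16) read $\kappa a_0=2$ and $\kappa a_1^2=2a_1+2a_0$, whence $\kappa a_1=1+\sqrt5$. By (17), $m_1=\eta+\kappa a_1G_1$. Therefore

$$G_1=\frac{1+G_0}{1+\sqrt5}\le G_0,\qquad\frac{\xi_1^2}{\xi_0^2}\ge\frac{1+\sqrt5}4>\frac45 .$$

Since $b_i/\gamma_i=\eta/\gamma_i+\xi_i/\rho$, it follows that $b_1^2/G_1\ge\frac45\beta^2/G_0$. Now (18) gives $\beta^2\le\frac{10}9G_0$, which again suffices.

*e. The case $k=0$, $\beta=\frac12G_0$.* Here $\pi_0=\frac12-\eta/G_0>0$. By (16) we have $a_0<2$, and then (14) gives $m_1<2G_0$. Take $\nu=1$. Every steep $j$ has $a_j\ge2$, so $G_j\le\frac12m_j<G_0$. Hence $\pi_j\le(\frac12-\eta/G_j)_+\le\pi_0$, and

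$$\mu_j\le\mu_0\le a_0<a_j .$$

By (15), $b_j=\frac12G_j$. We can thus take $\sigma=\frac12$ and $t=\frac32$.

If $\beta>3$, then $m_1>4$, index $1$ is steep, and (18) gives $G_0+G_1\le8$. So in all cases $1<\beta\le\frac72$. On this interval, (19), (20) and $m_1\ge1+\beta$ give

$$m_j\ge\tfrac12+\sqrt{3\beta-\tfrac34}\ge\beta\qquad(1\le j<N),$$

$$\xi_j^2\ge\tfrac32\beta+4\ge\big(\beta-\tfrac12\big)^2\qquad(j\text{ steep},\ n_j\ge1).$$

Only the first steep index $j$ remains. For it, $m_j=m_1$ and $a_j\ge2$, so the first inequality in (20) gives $\xi_j^2\ge\frac85(1+\beta)$. If $\beta\le3$, this implies (ii). If $3<\beta\le\frac72$, then $j=1$ and $2\xi_1^2\ge\frac{16}5(1+\beta)\ge\beta^2$, which is (iii). □

*Proof of Theorem 1* Theorem 2, applied with optimal coefficients, gives the upper bound. By Lemmas 2 and 3, the numbers (13) form a chain of value $W_N$. Theorem 3 then gives the lower bound. □

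## 5 Error accumulation

We now evaluate $W_N$ in terms of $S=LR^2/\delta$. The two subsections together cover all $S>0$.

### 5.1 Oracle of high or moderate accuracy

For $\omega,t\ge0$, let $\chi(\omega,t)=\max_{0\le a\le t}(2\omega a-a^2)$, and put

$$P_N(\omega)=\int_0^N\chi(\omega,t)\,dt=\begin{cases}N\omega^2-\frac13\omega^3,&\omega\le N,\\ N^2\omega-\frac13N^3,&\omega\ge N.\end{cases}$$

This function is convex and strictly increasing, and $P_N(0)=0$.

**Theorem 4** *Let $S\ge N$, and let $\omega$ solve $P_N(\omega)=S$. Then*

$$\Big(1-\frac2{\sqrt N}-\frac{4+\ln N}N\Big)\Big(\omega+\frac12\Big)\delta\ \le\ W_N\ \le\ \Big(\omega+\frac12\Big)\delta.\tag{22}$$

*Proof* Since $P_N(1)<N$, we have $\omega>1$. Take all $\mu_k$, $\rho$ and $a_N$ equal to zero, and

$$a_k=\min\{k+1,\omega\},\qquad B_k=\tfrac12a_k(a_k-1)\qquad(k<N).$$

These coefficients are admissible, because $B_0=0$ and $B_k-B_{k-1}\le a_{k-1}$. Their objective value is $\frac12+(S+\sum_{k<N}a_k^2)/(2A_{N-1})$. It is at most $\frac12+\omega$, since

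$$\sum_{k<N}(2\omega a_k-a_k^2)=\sum_{k=1}^N\chi(\omega,k)\ge P_N(\omega)=S .$$

For the lower bound, we may assume $N\ge5$. Consider optimal coefficients. By convexity, $S\ge\omega P_N(1)$, and so

$$A_N\ge\frac S{2W_N}\ge\frac{\omega(N-\frac13)}{2\omega+1}\ge\frac N4 .$$

By (6), $A_{N-1}/A_N\ge1-2/\sqrt N>0$. From (3) and (4),

$$\rho+\sum_{k\le N}B_k\ge\sum_{k<N}(\mu_k+a_k+B_k)\ge\frac12\sum_{k<N}(a_k^2+a_k).$$

Consequently,

$$W_N\ge\Big(1-\frac2{\sqrt N}\Big)\Big(\omega'+\frac12\Big),\qquad\text{where}\quad\omega'=\frac{S+\sum_{k<N}a_k^2}{2A_{N-1}} .$$

It remains to compare $\omega'$ with $\omega$. Let $\bar a_0=2$ and $\bar a_k=1+\sqrt{1+\bar a_{k-1}^2}$. By (6) and induction, $a_k\le\bar a_k$ and $2A_k\le\bar a_k^2$ for $k<N$. Since $\bar a_{k-1}\ge k+1$, we have $\bar a_k\le\bar a_{k-1}+1+\frac1{2(k+1)}$. Thus $a_k\le k+c$ for $k<N$, where $c=2+\frac12\ln N$.

Put $\theta=1+c/N$. The function $\chi(\omega',\cdot)$ is concave, nondecreasing and zero at the origin. Therefore

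$$S=\sum_{k<N}(2\omega'a_k-a_k^2)\le\sum_{k<N}\chi(\omega',k+c)\le\int_0^{\theta N}\chi(\omega',t)\,dt\le\theta^2P_N(\omega')\le P_N(\theta^2\omega').$$

Hence $\omega'\ge\theta^{-2}\omega\ge(1-2c/N)\,\omega$, and (22) follows. □

For $S\ge\frac23N^3$ we have $\omega=S/N^2+N/3$. For $N\ll S\ll N^3$ we have $\omega\sim\sqrt{S/N}$. This gives the two asymptotic formulas of the introduction. The first one also fixes the constant of error accumulation: if a family of methods guarantees $(1+o(1))LR^2/N^2+CN\delta$ for all $\delta$, then $C\ge\frac13$.

### 5.2 Oracle of low accuracy

**Theorem 5** *We have*

$$W_N=\begin{cases}R\sqrt{L^2R^2+2L\delta}-LR^2,&0<S\le\dfrac{2N}{2\sqrt N+1},\\[3mm]\dfrac{\frac12LR^2+N\delta}{N+\sqrt N},&\dfrac{2N}{2\sqrt N+1}\le S\le N+\dfrac{3N}{2\sqrt N+1}.\end{cases}$$

*Proof* Consider parameters $\alpha,\gamma$ such that either $\gamma=0$ and $0<\alpha\le N$, or $\alpha=N$ and $0\le\gamma\le1$. Put $\gamma_N^2=(2+\gamma^2)/(2\sqrt\alpha+1)\le2$. In these two cases, $\alpha(\gamma^2+\gamma_N^2)$ runs through the two ranges of $S$. Choose the parameters so that it equals $S$.

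The coefficients $a_k=\alpha/N$ and $B_k=0$ for $k<N$, with $a_N=\sqrt\alpha$, $\mu=0$ and $\rho=0$, are admissible. They give

$$W_N\le\frac{\frac12S+\alpha}{\alpha+\sqrt\alpha}=\sqrt\alpha\,\gamma_N^2 .$$

Conversely, take $\gamma_j=\xi_j=\gamma$ for $j<N$, and $\xi_N=\sqrt\alpha\,\gamma_N$. Let all $m_j=1+\frac12\gamma^2$, all $p_j=0$, and $\eta=1$. Then $b_j=\frac12\gamma_j^2\le1$ for all $j$, so we have a chain. Its value is $\sqrt\alpha\,\gamma_N^2$. By Theorems 2 and 3, this number equals $W_N$.

For $\alpha=N$ we obtain the second formula. For $\gamma=0$ we have $S=2\alpha/(2\sqrt\alpha+1)$, and the value is $2\sqrt\alpha/(2\sqrt\alpha+1)=\sqrt{S^2+2S}-S$. □

The risk cannot increase with $N$. Thus $R\sqrt{L^2R^2+2L\delta}-LR^2$ is the exact dimension-free error floor of the $(\delta,L)$-oracle, and it is reached after finitely many calls.

## 6 Comparison with earlier results

### 6.1 Fast and intermediate gradient methods

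Take $a_k=k+1$ and $B_k=A_{k-1}$ for $k<N$, with $\mu$, $\rho$ and $a_N$ equal to zero. Theorem 2 gives

$$f(x_N)-f^*\le\frac{LR^2}{N(N+1)}+\frac{N+2}3\,\delta .$$

This halves the first term of (1) and keeps the second, without using $\delta$ or $R$. The optimal coefficients depend on $N$ and $S$.

For IGM, the result of [2] reads as follows in the Euclidean setting. If $0\le\alpha_k\le\beta_k$ and $\alpha_k^2\le\beta_k\le\sum_{i\le k}\alpha_i$, then, on any closed convex feasible set, the residual after $N$ calls is at most

$$\frac{\frac12LR^2+\delta\sum_{k<N}\beta_k}{\sum_{k<N}\alpha_k}.\tag{23}$$

Estimate (1) is a special case. The choice $a_k=\alpha_k$ and $B_k=\beta_k-\alpha_k$ for $k<N$, with $\mu=0$, $\rho=0$ and $a_N=\sqrt{A_{N-1}}$, is admissible. It has the same numerator as (23) and a larger denominator. Hence $W_N$ is strictly smaller than (23) for every tuning of IGM.

The gap persists as $N\to\infty$. The numbers $2\alpha_k$ satisfy the first inequality in (6), so the proof of Theorem 4 gives $\sum_{k<N}\alpha_k\le(\frac14+o(1))N^2$. Also, $\sum\beta_k\ge(\sum\alpha_k)^2/N$. Therefore (23) is at least

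$$\max\Big\{(2-o(1))\frac{LR^2}{N^2},\ R\sqrt{\frac{2L\delta}N}\Big\}.$$

This is asymptotically $2W_N$ for $S\gg N^3$, and $\sqrt2\,W_N$ for $N\ll S\ll N^3$.

### 6.2 Constrained problems

In [1, 2], inequality (2) is required only for $x,y$ in a feasible set $Q$, and the points $x_k$ belong to $Q$. The proof of Lemma 1(c) may use a point outside $Q$. The next result shows that the resulting loss is unavoidable.

**Theorem 6** *Let $\mathcal R^+_{N,d}$ be the minimax risk in this model for $Q=\{x\in\mathbb R^d:\ x\ge0,\ \|x\|\le R\}$. Then*

$$\liminf_{d\to\infty}\mathcal R^+_{N,d}\ge R\sqrt{\frac{2L\delta}{N+1}}.$$

*Proof* Let $\epsilon=R/\sqrt d$ and $\xi=R/\sqrt{N+1}$, and let $\gamma>0$ solve $\frac12\gamma^2+\gamma\epsilon=1$. For $k\le N$, let $i_k$ be the first index of a smallest coordinate of $x_k$. This coordinate is at most $\epsilon$. Put $\ell_k(x)=\gamma(\xi-x^{(i_k)})$, and answer each query $x_k$ by $(\ell_k(x_k),\nabla\ell_k)$.

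Let $f=\max\{0,\ell_0,\dots,\ell_N\}$. For $x\in Q$ we have

$$\ell_k(x)\le f(x)\le\gamma\xi\le\ell_k(x_k)-\tfrac12\gamma^2+1\le\ell_k(x)+\tfrac12\|x-x_k\|^2+1,$$

so the answers are valid. Since $f$ is $\gamma$-Lipschitz, its Moreau envelope lies between $f-\frac12\gamma^2$ and $f$. The value and gradient of this envelope are therefore valid answers at all other points.

The point with coordinates $\xi$ at the indices $i_0,\dots,i_N$, and zero elsewhere, belongs to $Q$, and $f$ vanishes there. Thus $f(x_N)-f^*\ge\gamma(\xi-\epsilon)$, which tends to $\sqrt2\,\xi$ as $d\to\infty$. □

For $N\ll S\ll N^3$, the choice $\alpha_k=\min\{1+\frac k2,\sqrt{S/(2N)}\}$, $\beta_k=\alpha_k^2$ makes (23) equal to $(1+o(1))R\sqrt{2L\delta/N}$. In this range, IGM is therefore asymptotically optimal over general feasible sets, including the constant. The worst-case constrained risk is asymptotically $\sqrt2$ times the unconstrained one.

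### 6.3 Other oracle models

If we take $\mu_k=a_k$ and $B_k=A_{k-1}$ and let $\rho\to\infty$, the constraints (4) become (6). With equalities, these are the recurrences of OGM. Theorem 1 thus extends the exact complexity result of [3, 9] to all $\delta>0$. Another recent extension, to weighted initial conditions with an exact oracle, is given in [4].

In the model of Zoll and Grimmer [14], the oracle returns exact values and subgradients, and every subgradient satisfies a family of inexact quadratic bounds. Their methods also rely on inexact cocoercivity. In that model the zero subgradient at $x^*$ satisfies the quadratic bound. This may fail under (2), which is the reason for the parameter $\rho$ in (5). Bounds on the norm of the gradient error define a different model, for which generalized versions of OGM and FGM are analyzed in [10].

Theorem 1 does not cover randomized methods, non-Euclidean norms, or oracle parameters that vary between calls.

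## References

1. O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, **146**, 37–75 (2014).
2. O. Devolder, F. Glineur and Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. *CORE Discussion Paper* 2013/17 (2013).
3. Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, **39**, 1–16 (2017).
4. Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360 (2026).
5. Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, **184**, 183–220 (2020).
6. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, **145**, 451–482 (2014).
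7. B. Grimmer, K. Shu and A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731 (2024).
8. D. Kamzolov, P. Dvurechensky and A. Gasnikov. Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036 (2017).
9. D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, **159**, 81–107 (2016).
10. Y. Liu and S. Davanloo Tajbakhsh. Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound. arXiv:2408.00720 (2024).
11. A. Nemirovskii and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley (1983).
12. C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Applied Mathematics and Optimization*, **88** (2023).
13. A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, **161**, 307–345 (2017).
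14. A. Zoll and B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505 (2026).
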